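# A short proof of nonsingularity and fast Newton convergence for SOCCPs under strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen reformulated the second-order cone complementarity problem (SOCCP) as a nonsmooth equation $\Phi_\tau(\zeta)=0$ with a parameter $\tau\in(0,4)$. They proved that all elements of the B-subdifferential of $\Phi_\tau$ are nonsingular at a strictly complementary solution, under two invertibility assumptions and the Cartesian $P$-property of a Schur complement. We give a short, self-contained proof under the same hypotheses. Squaring the equation before differentiating it removes both the square root and the parameter from the question, and the Cauchy–Schwarz inequality then supplies the required sign condition. We also prove their convergence theorem for the associated Newton method, including the superlinear rate under the hypotheses above, without using semismoothness.

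**Key words.** Second-order cone, strict complementarity, Cartesian $P$-property, B-subdifferential, Newton's method.

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *second-order cone complementarity problem* (SOCCP) asks for a point $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with $n_1+\cdots+n_m=n$, and

$$\mathcal K^l:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{l-1}\mid x_0\ge\|\bar x\|\}$$

is the second-order cone (SOC). Since $\mathcal K^1=\mathbb R_+$, the nonlinear complementarity problem (NCP) is a special case.

One approach to (1) is to apply Newton's method to an equivalent equation. For a fixed $\tau\in(0,4)$, put

$$\phi_\tau(x,y):=\big[(x-y)^2+\tau\,x\circ y\big]^{1/2}-(x+y), \tag{2}$$

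where the Jordan product and its square root, recalled in Section 2, act block by block. The equation is $\Phi_\tau(\zeta)=0$, and its merit function is $\Psi_\tau$, where

$$\Phi_\tau(\zeta):=\phi_\tau(F(\zeta),G(\zeta)),\qquad \Psi_\tau(\zeta):=\tfrac12\|\Phi_\tau(\zeta)\|^2. \tag{3}$$

Kanzow and Kleinmichel [11] introduced this family for the NCP, and Chen and Pan [4] extended it to SOCs. The value $\tau=2$ gives the Fischer–Burmeister (FB) function of [10]. See [3, 5] for accounts of these and related functions.

Pan and Chen [16, Theorem 4.1] gave conditions under which all elements of $\partial_B\Phi_\tau$ are nonsingular at a strictly complementary solution, extending their result for the FB function [15]. This yields the fast local convergence of their Newton method [16, Theorem 6.1]. Their proof starts from explicit formulas for the derivative of $\phi_\tau$. It then uses a sign inequality obtained by an argument from [4], and a three-case nonsingularity lemma that relies on the monotonicity of the Jordan square root [10]. The last step is taken from [15]. Later, Pan, Bi and Chen [14] characterized nonsingularity without strict complementarity in a different setting, the FB reformulation of the optimality conditions of a nonlinear SOC program.

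In this paper we prove both theorems of [16] with unchanged hypotheses. The main point is that, at a strictly complementary solution, the Jacobian of $\Phi_\tau$ is an invertible matrix times the Jacobian of $F\circ G$. For the latter, the sign inequality is an instance of Cauchy–Schwarz, and the three-case lemma is not needed. The whole nonsingularity proof consists of Lemma 2.1, Proposition 3.1 and one elimination step in Theorem 4.1. It uses no formula for the derivative of the square root and no operator monotonicity. Section 5 and the appendix serve only the convergence theorem.

Several ingredients come from earlier work. The squared identity that we differentiate appears in [16, Lemma 5.3], where it is used to bound level sets. The Jacobian of the Jordan product is familiar from interior-point methods [1, 2]. The fact that the FB square root equals $x+y$ at a solution was exploited for the semidefinite cone by Chen and Tseng [8] and by Kanzow and Nagel [12], and this is the closest precedent we know for our reduction. The Schur complement elimination is the usual one from [9, 15, 16]. Our contribution is the shorter argument obtained by combining these ideas.

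We write $H'$ for the Jacobian of a mapping $H$ and $\nabla H$ for its transpose. The blocks of $x\in\mathbb R^n$ are $x_i\in\mathbb R^{n_i}$, $i=1,\dots,m$. For sets $\mathcal B,\mathcal J$ of block indices, $x_{\mathcal B}$ and $P_{\mathcal{BJ}}$ denote the corresponding subvector and submatrix.

## 2 Preliminaries

This section contains the definitions and one elementary lemma. The *Jordan product* of $x=(x_0,\bar x)$ and $y=(y_0,\bar y)$ in $\mathbb R\times\mathbb R^{l-1}$ is

$$x\circ y:=\big(\langle x,y\rangle,\ x_0\bar y+y_0\bar x\big)=L_xy,\qquad L_x:=\begin{pmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{pmatrix}.$$

When $l=1$, the barred components are absent. The product is bilinear and commutative. The matrix $L_x$ is symmetric, and it is invertible for $x\in\operatorname{int}\mathcal K^l$ because $\langle v,L_xv\rangle\ge(x_0-\|\bar x\|)\|v\|^2$.

Since $\|x\|^2-2|x_0|\|\bar x\|=(|x_0|-\|\bar x\|)^2$, the square $x^2:=x\circ x$ lies in $\mathcal K^l$, and it lies in $\operatorname{int}\mathcal K^l$ if $x$ does. Every $w\in\mathcal K^l$ has a unique square root in $\mathcal K^l$ (see [10]). For $w\ne0$ it is

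$$w^{1/2}=\Big(t,\frac{\bar w}{2t}\Big),\qquad t=\sqrt{\tfrac12\Big(w_0+\sqrt{w_0^2-\|\bar w\|^2}\Big)}.$$

In particular, the square root is $C^\infty$ on $\operatorname{int}\mathcal K^l$. The function (2) is well defined because

$$(x-y)^2+\tau\,x\circ y=a^2+b^2,\qquad a:=x+\tfrac{\tau-2}{2}\,y,\quad b:=\tfrac{\sqrt{\tau(4-\tau)}}{2}\,y. \tag{4}$$

On $\mathbb R^n$ these operations are taken blockwise, so that $L_x=\operatorname{diag}(L_{x_1},\dots,L_{x_m})$.

**Lemma 2.1** *Let $x,y\in\mathcal K^l$ satisfy $\langle x,y\rangle=0$. Then $x\circ y=0$, and $\langle x\circ v,\,y\circ v\rangle\ge0$ for every $v\in\mathbb R^l$.*

**Proof.** From $\|\bar x\|\le x_0$ and $\|\bar y\|\le y_0$ we get

$$\|x_0\bar y+y_0\bar x\|^2\le 2x_0^2y_0^2+2x_0y_0\,\bar x^T\bar y=2x_0y_0\langle x,y\rangle=0,$$

so $x\circ y=0$. Next, expanding the products gives

$$\langle x\circ v,y\circ v\rangle=v_0^2\langle x,y\rangle+2v_0\,\bar v^T(x_0\bar y+y_0\bar x)+x_0y_0\|\bar v\|^2+(\bar x^T\bar v)(\bar y^T\bar v).$$

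The first two terms vanish. The sum of the last two is nonnegative by Cauchy–Schwarz. $\square$

At a solution of (1), the numbers $\langle F_i(\zeta),G_i(\zeta)\rangle$ are nonnegative and add up to zero. Hence Lemma 2.1 applies to every block.

For a locally Lipschitz mapping $H$, the *B-subdifferential* $\partial_BH(\zeta)$ is the set of limits of $H'(\zeta^k)$ along sequences $\zeta^k\to\zeta$ of points of differentiability. It is nonempty by Rademacher's theorem, and it equals $\{H'(\zeta)\}$ if $H$ is $C^1$ near $\zeta$. The last notion we need is due to Chen and Qi [7].

**Definition 2.1** *A square block matrix $S$ has the Cartesian $P$-property if, for each $u\neq0$, some block index $i$ satisfies $\langle u_i,(Su)_i\rangle>0$.*

## 3 Differentiability of the functions $\Phi_\tau$ and $\Psi_\tau$

A solution $\zeta^*$ of (1) is *strictly complementary* if $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$. We first compute the Jacobian of $\Phi_\tau$ at such a point.

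**Proposition 3.1** *Let $\zeta^*$ be a strictly complementary solution, and put $x=F(\zeta^*)$ and $y=G(\zeta^*)$. Then $\phi_\tau$ is $C^\infty$ near $(x,y)$, the mapping $\Phi_\tau$ is $C^1$ near $\zeta^*$, $\Phi_\tau(\zeta^*)=0$, and*

$$2L_{x+y}\,\Phi_\tau'(\zeta^*)=(\tau-4)M,\qquad\text{where } M:=L_yF'(\zeta^*)+L_xG'(\zeta^*). \tag{5}$$

**Proof.** The expression under the root in (2) equals $(x+y)^2+(\tau-4)\,x\circ y$ identically. At the given point, Lemma 2.1 reduces it to $(x+y)^2$, which lies in $\operatorname{int}\mathcal K$ and has square root $x+y$. This proves the smoothness assertions and $\Phi_\tau(\zeta^*)=0$.

By (2), we have $(\Phi_\tau+F+G)^2=(F+G)^2+(\tau-4)F\circ G$ everywhere, that is,

$$\Phi_\tau^2+2(F+G)\circ\Phi_\tau=(\tau-4)\,F\circ G.$$

Differentiating at $\zeta^*$, where $\Phi_\tau$ vanishes, gives (5). $\square$

The algorithm of Section 5 also needs some regularity away from solutions. The following facts are known [4, 16], and for $\tau=2$ the second goes back to Chen and Tseng [6]. A direct proof is in the appendix. They are not used in Section 4.

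**Proposition 3.2** *The mapping $\Phi_\tau$ is locally Lipschitz, and $\Psi_\tau$ is $C^1$ on $\mathbb R^n$. Moreover, $\nabla\Psi_\tau(\zeta)=W^T\Phi_\tau(\zeta)$ for all $\zeta\in\mathbb R^n$ and $W\in\partial_B\Phi_\tau(\zeta)$.*

## 4 Nonsingularity of the B-subdifferential

Let $\zeta^*$ be a strictly complementary solution, with $x=F(\zeta^*)$ and $y=G(\zeta^*)$. Since $x_i+y_i\ne0$ for every $i$, the sets

$$\mathcal I:=\{i\mid y_i=0\},\qquad \mathcal B:=\{i\mid x_i\ne0,\ y_i\ne0\},\qquad \mathcal J:=\{i\mid x_i=0\}$$

partition $\{1,\dots,m\}$. They are the index sets of [16]. Indeed, if one of $x_i,y_i$ vanishes, the other is interior to $\mathcal K^{n_i}$. If neither vanishes, orthogonality puts both on the boundary. The following statement is therefore [16, Theorem 4.1].

**Theorem 4.1** *Let $\tau\in(0,4)$, and let $\zeta^*$ be a strictly complementary solution of (1) at which $\nabla G(\zeta^*)$ is invertible. Put $P:=\nabla G(\zeta^*)^{-1}\nabla F(\zeta^*)$. Assume that $P_{\mathcal{JJ}}$ is nonsingular and that*

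$$S:=P_{\mathcal{BB}}-P_{\mathcal{BJ}}P_{\mathcal{JJ}}^{-1}P_{\mathcal{JB}}$$

*has the Cartesian $P$-property. Then every $W\in\partial_B\Phi_\tau(\zeta^*)$ is nonsingular.*

As usual, terms and conditions indexed by an empty set are omitted.

**Proof.** By Proposition 3.1, the only such $W$ is $\Phi_\tau'(\zeta^*)$, and it suffices to show that $M$ is nonsingular. Suppose that $M^Tv=0$, and put $u:=y\circ v$. Then $\nabla F(\zeta^*)u+\nabla G(\zeta^*)(x\circ v)=0$, so

$$u=y\circ v,\qquad Pu=-\,x\circ v. \tag{6}$$

In particular, $u_{\mathcal I}=0$ and $(Pu)_{\mathcal J}=0$. These two equations give

$$u_{\mathcal J}=-P_{\mathcal{JJ}}^{-1}P_{\mathcal{JB}}\,u_{\mathcal B},\qquad (Pu)_{\mathcal B}=Su_{\mathcal B}.$$

By (6) and Lemma 2.1,

$$\langle u_i,(Su_{\mathcal B})_i\rangle=-\langle y_i\circ v_i,\ x_i\circ v_i\rangle\le0\qquad\text{for all } i\in\mathcal B.$$

The Cartesian $P$-property forces $u_{\mathcal B}=0$, and hence $u=0$. Now (6) gives $L_{x+y}v=u-Pu=0$. Since $x+y\in\operatorname{int}\mathcal K$, we conclude that $v=0$. $\square$

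The continuity of $\Phi_\tau'$ near $\zeta^*$ gives the following consequence.

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, there is a constant $C$ such that, for all $\zeta$ near $\zeta^*$, the matrix $\Phi_\tau'(\zeta)$ is the only element of $\partial_B\Phi_\tau(\zeta)$, is nonsingular, and satisfies $\|\Phi_\tau'(\zeta)^{-1}\|\le C$.*

**Remark 4.1** In [16], the transposed Jacobian is written as $\nabla F\,(A-I)+\nabla G\,(B-I)$. At a strictly complementary solution, those matrices reduce to

$$A-I=\tfrac{\tau-4}{2}L_yL_{x+y}^{-1},\qquad B-I=\tfrac{\tau-4}{2}L_xL_{x+y}^{-1}.$$

Their sum, whose nonsingularity is the subject of [16, Lemma 4.1], is thus $\frac{\tau-4}{2}I$. This explains why no case distinction is needed.

## 5 Algorithm and convergence results

We turn to the method studied in [16], which applies the scheme of De Luca, Facchinei and Kanzow [9] to $\Phi_\tau$. As in the convergence analysis of [16], the stopping tolerance is zero.

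**Algorithm 5.1**

**Step 0.** Fix $\tau\in(0,4)$, $\gamma>0$, $p>2$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and $\zeta^0\in\mathbb R^n$. Put $k=0$.

**Step 1.** Put $g^k=\nabla\Psi_\tau(\zeta^k)$. Stop if $g^k=0$.

**Step 2.** Pick $W_k\in\partial_B\Phi_\tau(\zeta^k)$ and solve $W_kd^k=-\Phi_\tau(\zeta^k)$. Use $d^k=-g^k$ instead if there is no solution, or if the computed one violates

$$\langle g^k,d^k\rangle\le-\gamma\|d^k\|^p. \tag{7}$$

**Step 3.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\Psi_\tau(\zeta^k+td^k)\le\Psi_\tau(\zeta^k)+\sigma t\langle g^k,d^k\rangle. \tag{8}$$

Put $\zeta^{k+1}=\zeta^k+t_kd^k$, increase $k$ by one, and return to Step 1.

The next result is [16, Theorem 6.1]. The line search arguments are standard (compare [9, 11]), and part (b) follows an argument of Moré and Sorensen [13]. Part (c) needs only the classical Newton estimate, since $\Phi_\tau$ is $C^1$ near the solution.

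**Theorem 5.1** *Let $\{\zeta^k\}$ be an infinite sequence produced by Algorithm 5.1, and let $\zeta^*$ be one of its accumulation points.*

**(a)** *The point $\zeta^*$ is stationary for $\Psi_\tau$.*

**(b)** *If $\zeta^*$ is an isolated accumulation point, then $\zeta^k\to\zeta^*$.*

**(c)** *If $\zeta^*$ satisfies the hypotheses of Theorem 4.1, then $d^k$ is the Newton direction and $t_k=1$ for all large $k$, and $\zeta^k\to\zeta^*$ Q-superlinearly. If also $F'$ and $G'$ are Lipschitz continuous at $\zeta^*$, the convergence is Q-quadratic.*

**Proof.** We drop the subscript $\tau$. By Proposition 3.2, a Newton direction satisfies $\langle g^k,d^k\rangle=-2\Psi(\zeta^k)$. If it is accepted, (7) gives $\gamma\|d^k\|^{p-1}\le\|g^k\|$. Thus, for either kind of direction,

$$-\langle g^k,d^k\rangle\ge\min\{2\Psi(\zeta^k),\|g^k\|^2\},\qquad \|d^k\|\le\max\big\{\|g^k\|,(\|g^k\|/\gamma)^{1/(p-1)}\big\}. \tag{9}$$

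Note that $\Psi>0$ wherever $\nabla\Psi\ne0$. Hence $d^k$ is a descent direction, Step 3 is well defined, and $\Psi(\zeta^k)$ decreases.

(a) Suppose that $\nabla\Psi(\zeta^*)\neq0$, and take a subsequence converging to $\zeta^*$. Along it, (9) shows that $d^k$ is bounded and that $\langle g^k,d^k\rangle\le-\delta$ for some $\delta>0$. Since $\nabla\Psi$ is uniformly continuous on bounded sets, there is $\bar t\in(0,1]$ such that (8) holds for all these $k$ and all $t\in(0,\bar t\,]$. So $t_k\ge\rho\bar t$ along the subsequence, and $\Psi$ drops by at least $\sigma\rho\bar t\delta$ infinitely often. This contradicts $\Psi\ge0$.

(b) Let $U$ be a closed ball centred at $\zeta^*$ that contains no other accumulation point. By compactness, the iterates lying in $U$ form a subsequence converging to $\zeta^*$. Along it, $g^k\to0$ by (a), and so $d^k\to0$ by (9). Hence, for large $k$, $\zeta^k\in U$ implies $\zeta^{k+1}\in U$. The subsequence therefore contains all but finitely many iterates.

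(c) For $\zeta=\zeta^*+h$ near $\zeta^*$, let $d=-\Phi'(\zeta)^{-1}\Phi(\zeta)$. Corollary 4.1 and the continuity of $\Phi'$ give

$$h+d=\Phi'(\zeta)^{-1}\int_0^1\big[\Phi'(\zeta)-\Phi'(\zeta^*+th)\big]h\,dt=o(\|h\|). \tag{10}$$

Since $\Phi(\zeta^*)=0$ and $\Phi'(\zeta^*)$ is nonsingular, $\|\Phi(\zeta)\|$ lies between two positive multiples of $\|h\|$. Thus (10) implies $\Psi(\zeta+d)=o(\Psi(\zeta))$. We also have $\|d\|\le C\|\Phi(\zeta)\|$ and $p>2$. Consequently, on a small ball centred at $\zeta^*$,

$$\langle\nabla\Psi(\zeta),d\rangle=-\|\Phi(\zeta)\|^2\le-\gamma\|d\|^p,\qquad \Psi(\zeta+d)\le(1-2\sigma)\Psi(\zeta),\qquad \|h+d\|\le\tfrac12\|h\|.$$

The first two inequalities are (7) and (8) with $t=1$. Some iterate enters this ball. From then on the algorithm takes full Newton steps, stays in the ball and converges to $\zeta^*$. The rate is Q-superlinear by (10).

Finally, suppose that $F'(\zeta)-F'(\zeta^*)$ and $G'(\zeta)-G'(\zeta^*)$ are $O(\|h\|)$. Since $\phi_\tau$ is $C^\infty$ near $(F(\zeta^*),G(\zeta^*))$, the chain rule gives $\Phi'(\zeta)-\Phi'(\zeta^*)=O(\|h\|)$. The expression in (10) is then $O(\|h\|^2)$. $\square$

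## 6 Conclusions

At a strictly complementary solution of the SOCCP, each equation $\Phi_\tau=0$ with $0<\tau<4$ has the same linearization as $F\circ G=0$, up to an invertible factor. This reduces the nonsingularity theorem of Pan and Chen to the Cauchy–Schwarz inequality and one block elimination. Under the same hypotheses, their local convergence result follows from the classical Newton estimate. The argument uses strict complementarity both for the smoothness of the square root and for the invertibility of $L_{x+y}$, so it does not address solutions at which that condition fails.

## References

[1] F. Alizadeh and D. Goldfarb (2003), *Second-order cone programming*, Mathematical Programming, vol. 95, pp. 3–51.

[2] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton (1998), *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization, vol. 8, pp. 746–768.

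[3] J.-S. Chen (2025), *Complementarity Functions in Optimization*, book manuscript, National Taiwan Normal University.

[4] J.-S. Chen and S.-H. Pan (2010), *A one-parametric class of merit functions for the second-order cone complementarity problem*, Computational Optimization and Applications, vol. 45, pp. 581–606.

[5] J.-S. Chen and S.-H. Pan (2012), *A survey on SOC complementarity functions and solution methods for SOCPs and SOCCPs*, Pacific Journal of Optimization, vol. 8, pp. 33–74.

[6] J.-S. Chen and P. Tseng (2005), *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Mathematical Programming, vol. 104, pp. 293–327.

[7] X. Chen and H. Qi (2006), *Cartesian P-property and its applications to the semidefinite linear complementarity problem*, Mathematical Programming, vol. 106, pp. 177–201.

[8] X. Chen and P. Tseng (2003), *Non-interior continuation methods for solving semidefinite complementarity problems*, Mathematical Programming, vol. 95, pp. 431–474.

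[9] T. De Luca, F. Facchinei and C. Kanzow (1996), *A semismooth equation approach to the solution of nonlinear complementarity problems*, Mathematical Programming, vol. 75, pp. 407–439.

[10] M. Fukushima, Z.-Q. Luo and P. Tseng (2002), *Smoothing functions for second-order cone complementarity problems*, SIAM Journal on Optimization, vol. 12, pp. 436–460.

[11] C. Kanzow and H. Kleinmichel (1998), *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Computational Optimization and Applications, vol. 11, pp. 227–251.

[12] C. Kanzow and C. Nagel (2002), *Semidefinite programs: new search directions, smoothing-type methods, and numerical results*, SIAM Journal on Optimization, vol. 13, pp. 1–23.

[13] J. J. Moré and D. C. Sorensen (1983), *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, vol. 4, pp. 553–572.

[14] S.-H. Pan, S.-J. Bi and J.-S. Chen (2013), *Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming*, Abstract and Applied Analysis, vol. 2013, Article ID 602735.

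[15] S.-H. Pan and J.-S. Chen (2009), *A damped Gauss-Newton method for the second-order cone complementarity problem*, Applied Mathematics and Optimization, vol. 59, pp. 293–318.

[16] S.-H. Pan and J.-S. Chen (2010), *A semismooth Newton method for SOCCPs based on a one-parametric class of SOC complementarity functions*, Computational Optimization and Applications, vol. 45, pp. 59–88. Statement numbers refer to the version of October 28, 2007.

## Appendix

### Proof of Proposition 3.2

We show that, on a single cone, $\phi_\tau$ is Lipschitz and $\|\phi_\tau\|^2$ is $C^1$. Use the pair $(a,b)$ of (4) as linear coordinates, and put $w=a^2+b^2$ and $z=w^{1/2}$. Then $\|z\|^2=w_0=\|a\|^2+\|b\|^2$, so

$$\|\phi_\tau\|^2=\|a\|^2+\|b\|^2+\|x+y\|^2-2\langle z,x+y\rangle.$$

The vector $x+y$ is a fixed linear combination of $a$ and $b$, and $z$ is symmetric in $a$ and $b$. It therefore suffices to show that $z$ is Lipschitz and that $\langle z,a\rangle$ is $C^1$.

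Consider a point $(a,b)\ne(0,0)$. If $\bar w=0$, then $w\in\operatorname{int}\mathcal K^l$ and $z$ is smooth nearby. Otherwise, the following quantities, which also underlie the estimates in [4, 6], are smooth nearby:

$$\omega=\bar w/\|\bar w\|,\qquad a_\pm=\bar a\pm a_0\omega,\qquad b_\pm=\bar b\pm b_0\omega,\qquad r_\pm=(a_\pm,b_\pm).$$

Since $\bar w=2(a_0\bar a+b_0\bar b)$, we have $\|r_\pm\|^2=w_0\pm\|\bar w\|$. Hence

$$z=\tfrac12\|r_+\|\,(1,\omega)+\tfrac12\|r_-\|\,(1,-\omega),$$

because the right side lies in $\mathcal K^l$ and its square is $w$. It follows that

$$\langle z,a\rangle=\tfrac12\,\omega^T\big(\|r_+\|a_+-\|r_-\|a_-\big).$$

The map $r\mapsto\|r\|$ is Lipschitz, and $r\mapsto\|r\|r$ is $C^1$. So, away from the origin, $z$ is locally Lipschitz and $\langle z,a\rangle$ is $C^1$.

Homogeneity takes care of the origin. The map $z$ is continuous and positively homogeneous of degree one. By compactness of the unit sphere, one local Lipschitz constant serves at all nonzero points, and following line segments shows that $z$ is globally Lipschitz. The function $\langle z,a\rangle$ is positively homogeneous of degree two. It is therefore $O(\|(a,b)\|^2)$ and its gradient is $O(\|(a,b)\|)$, so it is also $C^1$ at the origin.

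Composing blockwise with $(F,G)$ proves the first two assertions. Finally, $\nabla\Psi_\tau=(\Phi_\tau')^T\Phi_\tau$ wherever $\Phi_\tau$ is differentiable. Passing to the limit along a sequence that defines $W\in\partial_B\Phi_\tau(\zeta)$ gives $\nabla\Psi_\tau(\zeta)=W^T\Phi_\tau(\zeta)$. $\square$
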